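\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\nv}{\bm{\nu}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{How Short a Deadline Can Be Prescribed? Near-Tight Bounds for Speed-Limited Navigation among Unknown Separated Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescribed-time navigation lets the user choose the arrival time, but a robot with a speed limit cannot honor every choice. This article determines the worst-case order of the shortest feasible deadline. The workspace is convex, has diameter $D$ and any fixed dimension $n\ge2$, and contains the ball of radius $D/4$ about the goal. The obstacles are unknown, static, convex, and at least $h$ from each other and from the walls, with $D/h$ large. The robot has top speed $V$ and a sensing range proportional to $h$. We prove that the shortest deadline that can be guaranteed is of order $D^2/(hV)$, the time needed to sweep an entire planar workspace. This holds with unlimited memory, and even if the guarantee is required only with probability one from almost every start. Allowing a small fixed probability of lateness lowers the order to $D^{3/2}/(h^{1/2}V)$, up to a factor $\log^7(D/h)$. With $N$ equally likely random seeds, the optimal expected arrival time is $(D^2/(Nh)+D^{3/2}/h^{1/2})/V$, up to the same factor. In the plane, a tube-following controller with bounded input meets these deadlines on a unicycle, under matched disturbances of up to a quarter of the speed limit. The lower bound also settles the order of the worst-case deterministic path length in the room problem of Blum, Raghavan, and Schieber with convex obstacles.
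\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{heeled} mobile robots (WMRs) used in delivery, inspection, and rescue must often reach a goal by a stated time, through surroundings that they discover only while moving. Their motors limit their speed. Before promising a deadline, one therefore needs to know which deadlines can be kept in every environment the robot may meet.

Feedback methods mainly address safety and convergence. Navigation functions \cite{rimon} give almost global convergence when a map is available. Sensor-based vector fields \cite{arslan,berkane,cheniouni} do so among separated convex obstacles that are sufficiently curved, and hybrid feedback \cite{sawant} removes the curvature condition in the plane. Prescribed-time control \cite{song,tran} adds a deadline through a time-varying gain. Shao \emph{et al.} \cite{shao} joined these ideas in InPTC, which pairs a time-scaled tangent-cone planner with a tube-following controller. Their theorems concern disks, and a remark proposes an extension to convex polygons sensed by LiDAR. Any deadline can be chosen there because the speed is unconstrained. Recent work studies prescribed-time safety through shrinking tubes \cite{gadginmath} and the gain required for prescribed-time regulation \cite{abdelaal}. These results do not identify the shortest deadline attainable in an unknown environment.

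Under a speed limit, that question concerns distance traveled, which is the subject of online navigation \cite{lumelsky,papadimitriou}. Quadratic lower bounds are known for nonconvex obstacles \cite{gabriely}; see \cite{kramer} for higher dimensions. Disjoint convex obstacles are different, because a robot can always slide past them without losing ground in a chosen direction. The closest work is the \emph{room problem} of Blum, Raghavan, and Schieber \cite{blum}. A robot must reach the center of an $m\times m$ room whose obstacles may touch, but each contain a unit disk. For axis-parallel rectangles, the optimal deterministic length is $\Theta(m\log m)$ \cite{bareli}. For general convex polygons, Blum \emph{et al.} showed that even the shortest path can have length $\Omega(m^{3/2})$. They gave a randomized algorithm of length $m^{3/2+o(1)}$, whose overhead exceeds every power of $\log m$. They asked for tight bounds with general obstacles, and whether randomization helps in a room. To our knowledge, the deterministic exponent has remained between $3/2$ and $2$.

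This paper shows that the deterministic exponent is $2$, and determines how randomness lowers it to $3/2$. With $m=D/h$, the contributions are as follows.

\begin{enumerate}
\item Among separated convex obstacles of diameter at most $a\in[h,D]$, every deterministic robot with sensing range $O(h)$ can be forced to travel $\Omega(Da/h)$. This is tight in every fixed dimension. It persists for almost-sure and almost-global guarantees and, in the plane, for a LiDAR of unlimited range.
\item A planner with $N$ seeds travels $O(D(m/N+\sqrt m)\log^7m)$ in expectation, and this is optimal up to the logarithmic factor for every $N$. The new ingredient is a search procedure for layered graphs whose overhead is polylogarithmic.
\item For a speed-limited unicycle with suitably bounded disturbances, these lengths determine the order of the feasible deadlines.
\end{enumerate}

Section \ref{sec:problem} sets up the model. Section \ref{sec:main} gives the lower bounds, the planners, and the controller. Section \ref{sec:conclusion} concludes, and the Appendix proves the search lemma. The results are theoretical, and no experiments are reported.

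\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\B_r$ is the closed ball of radius $r$ about the origin, and ${\rm d}_{\mathcal A}(\x)$ is the distance from $\x$ to the set $\mathcal A$. Sums of sets are Minkowski sums. The positive constants $c$ and $C$ may change from line to line, and depend only on the dimension $n$ unless stated otherwise.

\section{Problem Statement}\label{sec:problem}

\subsection{Kinematics of wheeled mobile robots}

As in \cite{shao}, let $\x\in\mathbb R^2$ be a point at offset $\ell\ne0$ from the wheel axis of a unicycle with heading $\theta$. Then
\begin{equation}\label{kin}
\dot\x=\mathbf R(\theta)(\mathbf u+\mathbf u_d),\quad
\mathbf R(\theta)=\begin{bmatrix}\cos\theta&-\ell\sin\theta\\ \sin\theta&\ell\cos\theta\end{bmatrix}.
\end{equation}
The input $\mathbf u=[v,\omega]^\top$ holds the linear and angular velocities, $\mathbf u_d$ is a measurable disturbance, and $\dot\theta$ is the second entry of $\mathbf u+\mathbf u_d$. The robot knows its pose.

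\begin{assumption}\label{A1}
The input must satisfy $\|\mathbf R\mathbf u\|=(v^2+\ell^2\omega^2)^{1/2}\le V$, and the disturbance satisfies $\|\mathbf R\mathbf u_d\|\le V/4$.
\end{assumption}

\subsection{Operating environment}

The planning results hold in $\mathbb R^n$ for every $n\ge2$. The robot is a point, its size having been added to the obstacles. The goal is the origin.

\begin{assumption}\label{A2}
The workspace $\W$ is a known compact convex set of diameter $D$, and $\B_{D/4}\subset\W$.
\end{assumption}

\begin{assumption}\label{A3}
The obstacles are finitely many static compact convex subsets of $\W$ with nonempty interior. They are at distance at least $h$ from each other and from $\partial\W$, and at least $h/2$ from the goal. Moreover, $m:=D/h\ge2$.
\end{assumption}

Such a family of obstacles is called a \emph{scene}. A start in $\W$ is \emph{admissible} if it is at distance at least $h/2$ from the obstacles and from $\partial\W$. We put $R:=D/16$ and call an admissible start \emph{outer} if its norm is at least $2R$. At position $\x$, the robot observes all obstacle points in $\x+\B_\sigma$, where $\sigma\ge h$.

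\subsection{Problem formulation}

\begin{definition}\label{D1}
A \emph{deterministic planner} assigns to each scene $E$ and admissible start a $1$-Lipschitz path $\gamma_E:[0,\infty)\to\W$ from that start, with two properties.
\begin{enumerate}
\item \emph{Safety:} $\gamma_E$ avoids the interiors of the obstacles.
\item \emph{Causality:} if $E$ and $E'$ have the same obstacle points in $\gamma_E([0,t])+\B_\sigma$, then $\gamma_{E'}=\gamma_E$ on $[0,t]$.
\end{enumerate}
Its \emph{cost} is the first $t$ with $\gamma_E(t)=\mathbf0$, or $\infty$ if there is none.
\end{definition}

The cost is the arrival time at unit top speed. Memory and computation are unrestricted, so the definition covers safe vector fields, hybrid feedback, and replanning on a growing map. When a class of scenes is specified, the planner need only be defined on that class.

A \emph{randomized planner} draws a deterministic planner independently of the scene, with cost jointly measurable in the draw and the start. An \emph{$N$-seed planner} draws uniformly from a list of $N$. A \emph{team} consists of $N$ deterministic robots that share their observations and do not obstruct each other. For a team, causality refers to the union of the $N$ paths, and the cost is the time of the first arrival.

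\begin{problem}\label{P1}
Find the smallest cost that can be achieved over all scenes and admissible starts, surely, in expectation, or with a given probability. For $n=2$, find a control law for \eqref{kin} that meets the corresponding deadline under Assumption \ref{A1}.
\end{problem}

\section{Main Results}\label{sec:main}

Define
\begin{equation}\label{Lambda}
\Lambda_N:=D\Big(\frac mN+\sqrt m\Big)=\frac{D^2}{Nh}+\frac{D^{3/2}}{h^{1/2}}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{A2} and \ref{A3} hold. There are constants $c,C>0$, depending only on $n$ and $\sigma/h$, such that the following hold for $m\ge C$.
\begin{enumerate}
\item Let $h\le a\le D$, and consider the scenes whose obstacles have diameter at most $a$. A deterministic planner has cost at most $16Da/h$ in all of them, from every admissible start. No planner, even a randomized one, has cost below $cDa/h$ in all of them with probability one from almost every admissible start.
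\item For every $N\ge1$, the optimal worst-case expected cost of an $N$-seed planner lies between $c\Lambda_N$ and $C\Lambda_N\log^7m$. So does the optimal worst-case cost of a team of $N$ robots with a common start.
\item Let $0<\delta\le1/2$. There is a randomized planner that, for every scene and admissible start, has cost at most
\begin{equation}\label{conf}
CD\sqrt m\,\log^7m\,\log(1/\delta)
\end{equation}
with probability at least $1-\delta$. If $n=2$, there is a deterministic planner that, in every scene, satisfies \eqref{conf} from all admissible starts outside a set of area at most $\delta\vol(\W)$. The factor $D\sqrt m$ is necessary: in some scene, every safe path from an outer start to the goal has length at least $cD\sqrt m$.
\end{enumerate}
\end{theorem}

The proof is completed in Section \ref{sec:plan}, and Section \ref{sec:tube} converts costs into deadlines.

\subsection{Preliminaries}

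We use two classical facts about convex bodies.

\begin{lemma}[\cite{barany,schneider}]\label{classic}
\leavevmode
\begin{enumerate}
\item Let $\p$ be an interior point of a convex body $\K$, and let the unit vector $\nv$ minimize the volume of the cap $\{\z\in\K:\nv^\top(\z-\p)\ge0\}$. Then $\p$ is the centroid of the section $\mathcal S=\{\z\in\K:\nv^\top(\z-\p)=0\}$.
\item If $\p$ is the centroid of a $k$-dimensional convex body $\mathcal S$, then $\p-(\z-\p)/k\in\mathcal S$ for all $\z\in\mathcal S$.
\end{enumerate}
\end{lemma}

The first holds because the derivative of the cap volume along $\e\perp\nv$ is $\int_{\mathcal S}\e^\top(\z-\p)\,d\z$. The second is the Minkowski--Radon inequality.

The hard scenes are built from flat disks
\[
\Delta(\p,\nv,\lambda):=\{\z:\nv^\top(\z-\p)=0,\ \|\z-\p\|\le\lambda\},
\]
which are segments when $n=2$. The \emph{plate} $[\Delta]$ is the convex hull of those points of the lattice $\frac{h}{4\sqrt n}\mathbb Z^n$ that lie within $h/2$ of $\Delta$. Since a lattice cube has diameter $h/4$,
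\begin{equation}\label{plate}
\Delta+\B_{h/4}\subset[\Delta]\subset\Delta+\B_{h/2}.
\end{equation}
A safe path therefore cannot touch $\Delta$. Only finitely many distinct plates lie in $\W$.

\subsection{Lower bounds on the deadline}

We build the scene while the robot moves, in the manner of a resisting oracle \cite{nemirovski}. An unseen convex \emph{core} is kept around the goal. Whenever the robot approaches the core, a plate is placed in front of it and a thin cap of the core is given up. The next lemma shows that the volume lost can be charged to the detour imposed.

\begin{lemma}\label{cut}
Let $w>0$ and $R\ge Cw$. Let $\K$ be compact and convex with $\B_{R/2}\subset\K\subset\B_R$, and let ${\rm d}_\K(\x)=w$. Then there are a point $\p$, a unit vector $\nv$, and $\lambda\in[w,R]$ such that
\begin{enumerate}
\item $\|\x-\p\|\le4w$ and $\nv^\top\x>\nv^\top\p\ge R/4$;
\item $\Delta(\p,\nv,\lambda)\subset\K$;
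\item the set $\{\z\in\K:\nv^\top(\z-\p)>-2w\}$ has volume between $\vol(\B_w)$ and $Cw\lambda R^{n-2}$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Let $H_\K$ be the support function of $\K$. The signed distance to $\partial\K$, taken positive inside, is the concave function
\[
\psi(\z)=\min_{\|\e\|=1}\big(H_\K(\e)-\e^\top\z\big).
\]
We have $\psi(\mathbf0)\ge R/2$ and $\psi(\x)=-w$. Hence $\psi((1-s)\x)\ge w$ for $s=2w/(R/2+w)$. Since $\|\x\|\le R+w$, there is a point $\p$ strictly between $\mathbf0$ and $\x$ with $\psi(\p)=w$ and $\|\x-\p\|\le4w$. In particular, $\p+\B_w\subset\K$.

Let $\e$ attain the minimum at $\p$, and put $f(\z):=H_\K(\e)-\e^\top\z$. Then $f\ge0$ on $\K$, $f(\p)=w$, and $f(\mathbf0)\ge R/2$. Take $\nv$ and $\mathcal S$ as in Lemma \ref{classic}, and let $\Gamma$ be the minimal cap. For $\z\in\mathcal S$, evaluating $f$ at $\p-(\z-\p)/(n-1)\in\mathcal S$ gives
\begin{equation}\label{fS}
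f(\z)\le nw.
\end{equation}
Comparison with the cap $\K\cap\{f\le w\}$ gives $\vol(\Gamma)\le w(2R)^{n-1}$.

For $R\ge Cw$, we have $f\ge R/4>nw$ on $\B_{R/4}$, so this ball misses the hyperplane of $\mathcal S$. Its volume exceeds that of $\Gamma$, so it lies on the side opposite to $\Gamma$. Thus $\nv^\top\p\ge R/4$. Since $\p$ lies strictly between $\mathbf0$ and $\x$, item 1 follows.

Let $\lambda\in[w,R]$ be the distance from $\p$ to the relative boundary of $\mathcal S$. This gives item 2. In the direction of a nearest boundary point, $\mathcal S$ extends a distance $\lambda$ from $\p$. By Lemma \ref{classic}, it extends at most $(n-1)\lambda$ in the opposite direction. Its $(n-1)$-dimensional volume therefore satisfies
\begin{equation}\label{Sarea}
|\mathcal S|\le n\lambda(2R)^{n-2}.
\end{equation}

For $\z\in\Gamma$, put $s=\nv^\top\p/\nv^\top\z\in(0,1]$. Then $s\z\in\mathcal S$, and \eqref{fS} yields $nw\ge f(s\z)\ge(1-s)R/2$. With $\eta:=2nw/R\le1/2$, the cap $\Gamma$ is thus covered by the dilates $t\mathcal S$ with $1\le t\le(1-\eta)^{-1}$. Consequently,
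\begin{equation}\label{capvol}
\vol(\Gamma)\le\frac{\nv^\top\p}{n}\,|\mathcal S|\big((1-\eta)^{-n}-1\big)\le Cw|\mathcal S|.
\end{equation}
The homothety with ratio $1/3$ and center $\p+w\nv\in\K$ maps the set in item 3 into $\Gamma$. That set therefore has volume at most $3^n\vol(\Gamma)$, and it contains $\p+\B_w$. Now \eqref{Sarea} and \eqref{capvol} give item 3. \hfill$\blacksquare$

\begin{theorem}\label{lower}
Let Assumption \ref{A2} hold, and let $w:=\sigma+h$, $D\ge Cw$, and $h\le a\le D$. There is a finite family $\mathfrak F$ of scenes, with obstacles of diameter at most $a$ lying in $\B_{3R/2}$, that has the following property. For every team of $N$ robots with outer starts, there is a scene in $\mathfrak F$ in which no robot enters $\B_{R/2}$ before time
\[
c\,\frac{Da}{Nw}.
\]
\end{theorem}

\textit{Proof.} Let $\mathfrak F$ consist of all scenes made of plates of diameter at most $a$ in $\B_{3R/2}$. If $a<2w$, the empty scene suffices, since each robot must travel at least $3R/2$. Assume $a\ge2w$.

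1) \emph{Construction.} Start with the empty scene $E_0$ and the core $\K_0=\B_R$. Suppose that $\B_{R/2}\subset\K_k$ and that all plates of $E_k$ are at distance at least $w$ from $\K_k$. Run the team in $E_k$, and let $t_k$ be the first time at which some robot is within distance $w$ of $\K_k$. If there is no such time, $E_k$ proves the theorem.

Otherwise, choose one such robot and say that it \emph{triggers} stage $k$. By continuity, its position $\x_k$ is at distance exactly $w$ from $\K_k$. Take $\p_k,\nv_k,\lambda_k$ from Lemma \ref{cut}, and set
\begin{align*}
\mu_k&:=\min\{\lambda_k,a/4\},\qquad \Delta_k:=\Delta(\p_k,\nv_k,\mu_k),\\
E_{k+1}&:=E_k\cup\{[\Delta_k]\},\\
\K_{k+1}&:=\{\z\in\K_k:\nv_k^\top(\z-\p_k)\le-2w\}.
\end{align*}

By \eqref{plate}, the new plate lies within $h/2$ of $\K_k$. It is therefore at distance at least $w-h/2\ge h$ from the older plates. Its distance from $\K_{k+1}$ is at least $2w-h/2\ge w$, its distance from the goal is at least $R/4-h/2$, and its diameter is at most $a/2+h\le a$. Hence $E_{k+1}\in\mathfrak F$, and its plates are at distance at least $w$ from $\K_{k+1}$.

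Up to time $t_k$, every robot has stayed at distance at least $w-h/2>\sigma$ from the new plate. By causality, the runs in $E_k$ and $E_{k+1}$ agree on $[0,t_k]$. Since $\K_{k+1}\subset\K_k$, the times $t_k$ are nondecreasing.

Each stage removes at least the volume of $\B_w$. So there is a first index $q$ with $\B_{R/2}\not\subset\K_q$, at which we stop. For every $k<q$, the run in $E_q$ agrees with the run in $E_k$ on $[0,t_k]$. In particular, no robot enters $\B_{R/2}$ in $E_q$ up to time $t:=t_{q-1}$.

2) \emph{Volume removed.} The last cut meets $\B_{R/2}$, so $\K_q\subset\{\z:\nv_{q-1}^\top\z<R/2\}$. Hence $\K_0\setminus\K_q$ contains a ball of radius $R/4$. Lemma \ref{cut} gives $\sum_k\lambda_k\ge cR^2/w$. Since $\lambda_k\le D/16$ and $a\le D$, we have $\mu_k\ge(a/D)\lambda_k$. Therefore
\begin{equation}\label{summu}
\sum_{k<q}\mu_k\ge cDa/w.
\end{equation}

3) \emph{Distance traveled.} Suppose that one robot triggers stages $k<k'$. At time $t_k$, it is within $4w$ of $\p_k$ and satisfies $\nv_k^\top(\x-\p_k)>0$. At time $t_{k'}$, it is within $w$ of $\K_{k'}\subset\K_{k+1}$, so $\nv_k^\top(\x-\p_k)\le-w$. In between, it crosses the hyperplane of $\Delta_k$ outside $\Delta_k$, and then travels at least $w$ more. Thus
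\[
t_{k'}-t_k\ge\max\{\mu_k-4w,0\}+w\ge\mu_k/4.
\]
Sum this over the successive triggers of each robot, and bound $\mu_k$ by $R$ at its last trigger. This gives $\sum_k\mu_k\le N(4t+R)$. The starts are outer, so $t\ge R-w\ge R/2$ and $\sum_k\mu_k\le6Nt$. Combining with \eqref{summu} proves the claim. \hfill$\blacksquare$

\begin{remark}
Apart from the finiteness of $\mathfrak F$, the proof uses only property \eqref{plate} of the plates. In the plane they may be rectangles, which contain a disk of unit radius when $h=4$. Every deterministic algorithm for the room problem of \cite{blum} with arbitrarily oriented rectangles therefore travels $\Omega(m^2)$ in some $m\times m$ room. This is tight for all convex obstacles in that model. A convex set containing a disk of unit radius has perimeter at most twice its area, so walking straight and skirting each obstacle costs $O(m^2)$.
\end{remark}

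A long sensing range does not help if obstacles block the view. In the \emph{LiDAR model}, the robot observes every point joined to it by a segment that avoids the interiors of the obstacles. Causality is then defined through these observations.

\begin{theorem}\label{lidar}
For $n=2$, Theorem \ref{lower} holds in the LiDAR model with $w=C_0h$, where $C_0$ is an absolute constant.
\end{theorem}

\textit{Proof.} Call the disks of radius $10h$ centered on a triangular lattice of spacing $21h$ \emph{trees}. They are at least $h$ apart, and every line meets the interior of one. Indeed, if the line is parallel to a lattice vector, then the centers lie on parallel lines spaced at most $21\sqrt3\,h/2<20h$ apart. Otherwise, the projections of the centers onto the normal are dense. By periodicity and compactness, there is $c_0$ such that every segment of length $c_0h$ meets the interior of a tree.

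Run the previous construction with $w=(c_0+44)h$. Add to each scene all trees contained in $\B_{3R/2}$ that are at distance at least $h$ from the goal and from its plates. The resulting scenes satisfy Assumption \ref{A3} and form a finite family. Only the causality step needs a new argument.

Stage $k$ changes the scene only at distance less than $22h$ from $\K_k$. Trees removed by earlier plates lie at distance at least $w-21h$ from $\K_k$, and those removed near the goal lie inside $\K_k$. Hence every tree meeting the shell $\{22h\le{\rm d}_{\K_k}\le w-22h\}$ is present both before and after stage $k$.

Up to time $t_k$, a sight line must cross this shell before reaching the changed region. The crossing has length at least $c_0h$, so the line is blocked first. The observations on $[0,t_k]$ are therefore unchanged, and the rest of the proof applies. \hfill$\blacksquare$

The second term of \eqref{Lambda} is unavoidable even with a map. The planar case is due to \cite{blum}, and similar labyrinths of tangent disks appear in \cite{alarcon}. We include a proof for the present model.

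\begin{proposition}\label{rings}
Under Assumption \ref{A2} with $m\ge C$, there is a scene with obstacles in $\B_{3R/2}$ in which every safe path from an outer start to the goal has length at least $cD\sqrt m$.
\end{proposition}

\textit{Proof.} Put $\lambda=\sqrt{Rh}$ and $\alpha=\lambda/(4R)$. Let $U$ be a maximal $\alpha$-separated set of unit vectors. By a packing bound, $U$ can be colored greedily with $\chi=\chi(n)$ colors so that vectors of equal color are at least $24\alpha$ apart.

Let $r_j=R/2+3jh$ for $0\le j\le R/(6h)$. Layer $j$ consists of the disks $\Delta(r_j\nv,\nv,\lambda)$ with $\nv\in U$ of color $j\bmod\chi$. These disks lie in the shell $r_j\le\|\z\|\le r_j+h$, and their centers are at least $3\lambda$ apart. All disks are thus at least $2h$ apart, and their plates form a scene.

Consider a safe path from a point $\z$ of norm $r_{j+\chi}$ to the sphere of radius $r_{j-1}$. Choose $\nv\in U$ within $\alpha$ of $\z/\|\z\|$, and the layer $k\in[j,j+\chi-1]$ of its color. Since $\nv^\top\z\ge r_k+3h-R\alpha^2/2>r_k$, the path crosses the hyperplane of $\Delta(r_k\nv,\nv,\lambda)$. It does so at distance more than $\lambda$ from $r_k\nv$, whereas
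\[
\|\z-r_k\nv\|\le R\alpha+3\chi h\le\lambda/2.
\]
So its length is at least $\lambda/2$. A path from an outer start to the goal contains at least $cR/h$ disjoint pieces of this kind. \hfill$\blacksquare$

\subsection{Prescribed-time path planning}\label{sec:plan}

Call a planner \emph{robust} if it keeps distance at least $h/8$ from the obstacles and from $\partial\W$, senses only obstacle points within $h/2$ of its position, and stays at the goal after arriving. All planners below are robust.

They work in a plane $\Pi$ through the start and the goal, with the \emph{sections} $\mathcal C=\Pi\cap(\mathcal O+\B_{h/4})$ of the obstacles $\mathcal O$. The sections are compact, convex, contained in $\W$, and at least $h/2$ apart. The sure guarantee comes from the Bug2 algorithm of \cite{lumelsky}.

\begin{proposition}\label{bug}
Let Assumptions \ref{A2} and \ref{A3} hold. Among obstacles of diameter at most $a$, where $a\ge h$, a robust deterministic planner has cost at most $16Da/h$.
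\end{proposition}

\textit{Proof.} Follow the segment from the start to the goal. On meeting a section, follow its boundary to the far end of the chord. The segment meets at most $1+2D/h\le3D/h$ sections, each of perimeter at most $\pi(a+h/2)$. The length is at most $D+4.5\pi Da/h\le16Da/h$. \hfill$\blacksquare$

The faster planners choose a direction and search the paths that descend monotonically along it. We first describe the search abstractly.

\begin{definition}\label{D2}
An \emph{ordered layered graph} has nonempty rows $V_0,\dots,V_H\subset\{-M,\dots,M\}$, where $V_H$ consists of a single root. The children of $v\in V_j$, $j\ge1$, are the nodes in $V_{j-1}\cap[l(v),r(v)]$, where $l(v)\le r(v)$ belong to $V_{j-1}$. The maps $l$ and $r$ are nondecreasing on each row, and every node other than the root has a parent.

A \emph{move} in layer $j$ either starts at $v\in V_j$, reveals its children, and ends at a chosen child, or goes back up an edge already used between these rows. It costs at most $c_j$, where $c_j\ge1$. The searcher observes the cost of each move, but does not know the bounds $c_j$.
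\end{definition}

\begin{lemma}\label{search}
Let $M\ge1$, $H\le2M+1$, and $b=\lceil\log_2(2M+1)\rceil$. A deterministic searcher that is given only $M$, $H$, and the label of a target in $V_0$ can go from the root to the target at cost at most $Cb^7\sum_jc_j$, where $C$ is absolute.
\end{lemma}

\textit{Proof.} See the Appendix. \hfill$\blacksquare$

\begin{theorem}\label{upper}
Let Assumptions \ref{A2} and \ref{A3} hold. For every $N\ge1$, there are $N$ robust deterministic planners with the following property. For every scene and admissible start, their costs are bounded by numbers $L_1,\dots,L_N$ with
\begin{equation}\label{avg}
\frac1N\sum_{k=1}^NL_k\le\bar L_N:=C\Lambda_N\log^7m,
\end{equation}
where $C$ is absolute. If $n=2$, the numbers $L_k$ do not depend on the start.
\end{theorem}

\textit{Proof.} Take $h/8$ as the unit of length, and put $M=\lceil8m\rceil+2$. Planner $k$ uses the lattice $\{-M,\dots,M\}^2$ in $\Pi$, centered at the goal and rotated by $k\pi/N$. A node is \emph{free} if it lies in no section, and \emph{blocked} otherwise.

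The goal, the node nearest to the start, and all border nodes are free. The segment from the start to its nearest node has clearance more than $1$ from the obstacles, as does every lattice edge between free nodes. The status of the eight neighbors of a node is determined by the obstacle points within distance $2+\sqrt2<4$ of it.

1) \emph{Removing the walls.} We plan a lattice path that may leave $\W$, and output its nearest-point projection onto the convex set $\W'=\{\z:\z+\B_1\subset\W\}$. The projection is nonexpansive, and it fixes the start, the goal, and all obstacle points. So it increases neither the length nor the distance to any obstacle point that must be sensed. A point that is moved lands on $\partial\W'$, at distance at least $7$ from the obstacles. The output is therefore robust.

2) \emph{The layered graph.} Let $V_j$ be the set of free nodes in row $j$, labeled by column. Layer $j$ lies between rows $j$ and $j-1$. A column is \emph{open} in this layer if both of its nodes are free. A \emph{run} is a maximal set of consecutive columns whose upper nodes are free and whose lower nodes are blocked, or the reverse. Let $s_j$ be the largest size of a run in layer $j$, with $s_j=0$ if there is none.

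Every maximal interval of free nodes in either row contains an open column. To see this, let $(i,j)$ be free and $(i,j-1)\in\mathcal C$. By convexity, row $j$ avoids $\mathcal C$ on at least one side of $i$. Move to that side until the first column $i'$ with $(i',j-1)\notin\mathcal C$. The nodes visited and the node $(i',j-1)$ are within $\sqrt2$ of $\mathcal C$, so they lie in no other section. Hence $i'$ is open. The lower row is symmetric.

Map each free node to the nearest open column at or to its left within its free interval. If there is none, map it to the first open column of that interval. This defines nondecreasing maps $\pi^+$ on $V_j$ and $\pi^-$ on $V_{j-1}$, both of which fix the open columns.

Declare $u$ a child of $v$ when $\pi^-(u)=\pi^+(v)$. The children of $v$ then form a nonempty interval of $V_{j-1}$ whose ends are nondecreasing in $v$. Every $u$ has a parent, namely the upper node of column $\pi^-(u)$.

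To perform a move, the robot explores the run containing $v$, if any, and steps down the open column $\pi^+(v)$. It then explores the at most two adjacent runs of free lower nodes, and walks to the chosen child. This costs at most $c_j:=10(s_j+1)$. Finding a parent, or returning to a known one, costs no more.

The robot first climbs through parents to row $M$, all of whose nodes are free. We regard its position there as a root in an extra row $M+1$, with all of $V_M$ as children and $c_{M+1}=2M$. It then applies Lemma \ref{search} to reach the goal. Its total cost is at most
\begin{equation}\label{Lk}
L_k:=Cb^7\Big(M+\sum_{j=-M+1}^{M}s_j\Big).
\end{equation}
When $n=2$, we have $\Pi=\mathbb R^2$, and $L_k$ does not depend on the start.

3) \emph{Long runs need flat boundary.} Fix $\tau\in(0,1]$. Call a boundary point of a section \emph{flat} if it has a tangent of slope at most $\tau$ in absolute value. Let $F$ be the total length of flat boundary, and $F_j$ the part of it at heights in $[j-1,j]$. Then $\sum_jF_j\le2F$.

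Consider a run of size $s\ge2$ whose lower nodes are blocked. These nodes lie in a single section. Its upper boundary is the graph of a concave function $\varphi$, with values in $[j-1,j)$ at the columns of the run. Delete one interval between consecutive columns that contains a maximizer of $\varphi$ over the run. On the two remaining intervals, of total length $s-2$, the function $\varphi$ is monotone with values in $[j-1,j]$. So $|\varphi'|>\tau$ on a set of measure at most $2/\tau$ there, and $F_j\ge s-2-2/\tau$. Runs of the other type are symmetric. Hence
\begin{equation}\label{runs}
\sum_js_j\le2M(2+2/\tau)+2F.
\end{equation}

4) \emph{Averaging over directions.} The unit neighborhoods of the sections in $\Pi$ are disjoint and lie in $[-M,M]^2$. By Steiner's formula, each has area at least the perimeter of its section. The total perimeter is thus at most $4M^2$.

A given boundary point is flat for at most $1+2\tau N/\pi$ of the $N$ rotations. Choose $\tau=\max\{1/N,M^{-1/2}\}$. The average of $F$ over the rotations is then at most $8\tau M^2$. By \eqref{runs}, the average of $\sum_js_j$ is at most $C(M^2/N+M^{3/2})$. Substituting into \eqref{Lk} and restoring the unit of length gives \eqref{avg}. \hfill$\blacksquare$

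\begin{remark}
A random direction and recursive bisection along monotone paths are ideas of \cite{blum}. Plain recursive bisection multiplies the cost by a logarithm at each level. Lemma \ref{search} checks tentative progress and undoes only its last piece, much like rewinding in interactive coding \cite{schulman}. This reduces the multiplier per level to $1+1/b$, although the layer costs are unknown and uneven.
\end{remark}

\textit{Proof of Theorem \ref{main}.} 1) The upper bound is Proposition \ref{bug}. All scenes of $\mathfrak F$ have the same set of outer starts, and this set has positive volume. By Theorem \ref{lower} with $N=1$, every pair of a draw and an outer start has cost at least $cDa/h$ in some scene of $\mathfrak F$. Since $\mathfrak F$ is finite, a single scene does this for a set of pairs of positive product measure. Fubini's theorem gives the claim.

2) The $N$ planners in the list of an $N$-seed planner form a team. Its cost is the least of their costs, and hence at most their average. The lower bounds therefore follow from Theorem \ref{lower} and Proposition \ref{rings}, and the upper bounds from Theorem \ref{upper}.

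3) Take $N=\lceil\sqrt m\rceil$ and $q=\lceil\log_2(1/\delta)\rceil$. By \eqref{avg}, at least half of the indices satisfy $L_k\le2\bar L_N$; call them good. Draw $q$ indices independently and uniformly. Run each planner in turn for time at most $2\bar L_N$, retracing its path if it has not arrived. If all of them fail, use Proposition \ref{bug}. With probability at least $1-2^{-q}\ge1-\delta$, some drawn index is good, and the cost is then at most $4q\bar L_N$.

For $n=2$, partition $\W$ into $N^q$ measurable parts of equal area, one for each sequence of indices, and let the start select the sequence. Goodness does not depend on the start. So the parts whose sequence has no good index have total area at most $\delta\vol(\W)$. The last statement is Proposition \ref{rings}. \hfill$\blacksquare$

\begin{remark}
In the plane, serving almost every start costs on the order of $Dm$. Serving all starts outside one percent of the workspace costs only $O(D\sqrt m\log^7m)$. Up to the logarithmic factor, each fair random bit halves the optimal expected cost, until $\frac12\log_2m$ bits have been used.
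\end{remark}

\subsection{Prescribed-time tube-following control}\label{sec:tube}

Let $n=2$. We use the planner--tracker structure of \cite{shao}, with a tube that closes at the deadline. The feedback is of funnel type \cite{hopfe}. Given a robust planner with path $\gamma$ from $\x(0)$, a budget $L\ge h$, and a deadline $T$, define
\[
\x_d(t)=\gamma(Lt/T),\quad \x_e=\x-\x_d,\quad \rho(t)=\frac h{16}\Big(1-\frac tT\Big),
\]
and apply, for $0\le t<T$,
\begin{equation}\label{law}
\mathbf u=\mathbf R^{-1}(\theta)\Big(\dot\x_d-\frac V2\,\frac{\x_e}{\rho(t)}\Big).
\end{equation}

\begin{theorem}\label{tube}
Consider \eqref{kin} under Assumptions \ref{A1}--\ref{A3}.
\begin{enumerate}
\item If $T\ge2L/V$, then \eqref{law} respects the input bound and avoids the obstacles and walls on $[0,T]$. Whenever the planner has cost at most $L$, it also gives $\x(T)=\mathbf0$.
\item Conversely, consider a safe controller that respects the input bound and depends causally on the observations. For $\mathbf u_d=\mathbf0$ and a fixed initial heading, it defines a planner whose cost is $V$ times its arrival time.
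\end{enumerate}
Thus the bounds of Theorem \ref{main}, divided by $V$, are bounds on the deadline, with a loss of a factor $2$ in the upper bounds.
\end{theorem}

\textit{Proof.} 1) The error satisfies $\x_e(0)=\mathbf0$ and
\[
\dot\x_e=-\frac{V}{2\rho}\,\x_e+\mathbf R\mathbf u_d.
\]
Also $|\dot\rho|=h/(16T)\le V/32$. At almost every time at which $\|\x_e\|\ge3\rho/4$,
\[
\frac d{dt}\|\x_e\|\le-\frac{3V}8+\frac V4=-\frac V8<\frac34\dot\rho.
\]
Hence $\|\x_e\|\le3\rho/4<h/16$ on $[0,T)$. The reference has clearance $h/8$, so the robot is safe. Its sensor covers $\x_d+\B_{h/2}$, so the planner receives the data it needs. Moreover, $\|\mathbf R\mathbf u\|\le L/T+V/2\le V$. Finally, $\rho(t)\to0$ as $t\to T$, so $\x(T)=\gamma(L)$. This is the goal when the cost is at most $L$.

2) The path $\gamma(t)=\x(t/V)$ is $1$-Lipschitz, safe, and causal. \hfill$\blacksquare$

\begin{remark}
Among disks, taking the shorter arc around each section gives length at most $\pi D/2$, so a deadline of order $D/V$ is feasible. Convex polygons behave differently. By Theorem \ref{lower}, any safe extension of \cite{shao} that meets a deadline $T$ in all polygonal scenes needs a peak speed of at least $cD^2/((\sigma+h)T)$. This remains true if it promises only to reach $\B_{R/2}$, and only from almost every start.
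\end{remark}

\section{Conclusion}\label{sec:conclusion}

Among unknown, static, separated convex obstacles, the shortest deadline that a locally sensing robot can guarantee is of order $D^2/(hV)$. In the worst case, no planner improves on walking straight and skirting each obstacle by more than a constant factor. Accepting a small fixed probability of lateness lowers the exponent of $D$ to $3/2$, and the trade-off with the number of seeds is given by \eqref{Lambda} up to a factor $\log^7m$.

We do not know whether that factor can be removed. The constants have not been optimized, and the faster planners use memory and exact position measurements. It remains open whether a continuous memoryless vector field with a random parameter can attain the exponent $3/2$.

\appendix[Proof of Lemma \ref{search}]

For a node $v$ in or above row $i$, let $l_i(v)$ and $r_i(v)$ be the nodes of row $i$ obtained by iterating $l$ and $r$. Both maps are nondecreasing in $v$.

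1) \emph{Descendants form intervals.} The descendants of $v$ in row $i$ are exactly $V_i\cap[l_i(v),r_i(v)]$. Monotonicity gives one inclusion. For the other, assume the claim for row $i+1$. Let $u$ lie in the interval, and let $z$ be a parent of $u$. If $z$ is not a descendant of $v$, then by symmetry we may suppose $z<y:=l_{i+1}(v)$. Then $l(y)\le u\le r(z)\le r(y)$, so $u$ is a child of $y$.

Fix a row $i$. For an integer $p$, let $S(v,p)$ be the largest descendant of $v$ in row $i$ that is at most $\max\{p,l_i(v)\}$. It is nondecreasing in $p$ and has two further properties.

(a) In a row between $v$ and row $i$, let $v'$ be the largest descendant of $v$ satisfying
\begin{equation}\label{test}
l_i(v')\le\max\{p,l_i(v)\}.
\end{equation}
Then $S(v,p)$ is a descendant of $v'$. Indeed, $l_i(v')\le S(v,p)$ by maximality of $S(v,p)$. Let $z$ be the node in the row of $v'$ on a path from $v$ to $S(v,p)$. It satisfies \eqref{test}, so $z\le v'$ and $S(v,p)\le r_i(z)\le r_i(v')$.

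(b) If $v'$ is a descendant of $v$ and $S(v,p)$ is a descendant of $v'$, then $S(v',p)=S(v,p)$. For $p\ge l_i(v)$, this holds because the descendants of $v'$ are among those of $v$. For $p<l_i(v)$, both sides equal $l_i(v)$.

2) \emph{The procedure.} The searcher maintains a \emph{weight} for each layer $j$. It is the maximum of $1$ and the costs of all moves made so far in that layer. Weights never decrease and never exceed $c_j$. The weight of a set of layers is the sum of their weights.

A \emph{call} receives the current node, an interval $I$ of layers leading from that node down to some row $i$, and a \emph{test}. The test holds on a nonempty initial segment of the descendants in row $i$. When the searcher stands at such a descendant, it may ask the caller to evaluate the test, after which it is back at the same node. The call must end at the largest descendant $u$ that passes, and record a descending path to it. The outermost call uses all layers and the free test ``the label is at most that of the target.''

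If $I$ is a single layer, the call performs a binary search among the children. This takes at most $b$ tests and $2b+1$ moves.

Otherwise, let $X$ be the weight of $I$ at the start of the call, and put $g=b^2$. Divide $I$ greedily into consecutive blocks, each either of weight at most $X/g$ or a single layer. Any two consecutive blocks weigh more than $X/g$ together, so there are at most $2g-1$ blocks. Add one cut at the middle of $I$. There are now at most $2g$ blocks, each with at most $\lceil|I|/2\rceil$ layers.

The call keeps a current node $v$ and an integer interval $J$, initially $\{-M,\dots,M\}$. Until $v$ is in row $i$, it repeats the following \emph{round}.

Put $p=\lceil(\min J+\max J)/2\rceil$. Find $l_i(v)$ by walking down and back. Make a subcall from $v$ on the next block with the test \eqref{test}. This test holds on a nonempty initial segment, and the present call evaluates it by a leftmost walk to row $i$ and back, without consulting its own caller. Let $v'$ be the node at which the subcall ends.

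If $|J|=1$, \emph{accept}, that is, replace $v$ by $v'$. Otherwise, make round trips from $v'$ to $l_i(v')$ and $r_i(v')$, and ask the caller's test at both.
\begin{itemize}
\item If $l_i(v')$ fails, replace $J$ by $J\cap(-\infty,p)$ and \emph{reject}.
\item If $r_i(v')$ passes, replace $J$ by $J\cap[p,\infty)$ and \emph{reject}.
\item Otherwise, accept.
\end{itemize}
On rejection, the searcher returns to $v$ along the recorded path. The path recorded by the call is the concatenation of those of its accepted subcalls.

3) \emph{Correctness.} The invariant is that $u=S(v,q)$ for some $q\in J$. It holds initially with $q=u$. By (a),
\[
l_i(v')\le S(v,p)\le r_i(v').
\]
If $l_i(v')$ fails, then $u<S(v,p)$, so $q<p$. If $r_i(v')$ passes, then $u\ge S(v,p)$. In that case either $q\ge p$, or $u=S(v,p)$ and we may replace $q$ by $p$. So rejection preserves the invariant.

On acceptance, either $p=q$ or $l_i(v')\le u<r_i(v')$. In both cases $u$ is a descendant of $v'$, and (b) preserves the invariant. Once the last block is accepted, $v=u$.

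A rejection reduces $|J|$ to at most $\lceil|J|/2\rceil$. There are thus at most $b$ rejections in the \emph{entire} call. The call has at most $2g+b\le3g$ rounds and asks at most $6g$ tests.

4) \emph{Cost.} Define the cost of a call as that of all moves made in the layers of $I$ while it is active. Evaluations of its own test take place below $I$ and are charged to its caller. Let $X$ and $X+Y$ be the weights of $I$ at the start and end of the call. Any one-way walk within $I$ during the call costs at most $X+Y$.

Apart from the cost of its subcall, a round contains at most three round trips, one return, and $6g$ further round trips that answer the subcall's tests. These cost at most $(12g+7)(X+Y)$. A subcall on a single layer costs at most $(2b+1)(X+Y)\le3g(X+Y)$. Over all rounds, these contributions total at most $A(X+Y)$, where $A:=66g^2$.

Consider the remaining subcalls, which are on blocks of at least two layers. Let $X_k$ be the weight of the block when the $k$th of them starts, and $Y_k$ its increase during that subcall. The subcalls occupy disjoint periods of time, so $\sum_kY_k\le Y$. The accepted ones use disjoint blocks, so their $X_k$ sum to at most $X+Y$. Each of the at most $b$ rejected ones has $X_k\le X/g+Y$. Hence
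\begin{equation}\label{sumX}
\sum_kX_k\le(1+1/b)X+(b+1)Y.
\end{equation}

By induction on $d$ and \eqref{sumX}, a call with $|I|\le2^d$ costs at most $P_dX+Q_dY$, where $P_0=Q_0=A$ and
\begin{align*}
P_d&=(1+1/b)P_{d-1}+A,\\
Q_d&=Q_{d-1}+(b+1)P_{d-1}+A.
\end{align*}
Since $(1+1/b)^b<3$, we have $P_d\le3(b+1)A$ for $d\le b$. Therefore $P_b=O(b^5)$ and $Q_b=O(b^7)$. The outermost call has $|I|=H\le2^b$ and $X+Y\le\sum_jc_j$, which proves the lemma. \hfill$\blacksquare$

\end{document}
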